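# Choosing Elicitation Questions using Pairs of Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive elicitation system must decide where to place the threshold in a question about a user's utility. Chajewska, Koller, and Parr showed that a best threshold, in the myopic sense, lies where two strategies have equal expected utility, and that the number of candidates is linear in the size of the decision tree. We give a short, self-contained proof. Like the original, it assumes error-free answers and conditional mean utilities that are affine in the utility being asked about, as happens for independent or jointly Gaussian utilities. We optimize over the pair of recommendations and let that pair determine the threshold, so that locating the threshold takes one pointwise inequality. We also reduce the bound on the number of candidates from $2N-1$ to $N$. Here $N$, the number of segments of the optimal value function, is at most the number of leaves of the tree.

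## Introduction

A system that advises people can ask them only a few questions about their preferences, so it should choose those questions well. Chajewska, Koller, and Parr (2000), henceforth CKP, treat the user's utilities as random variables and select questions by their value of information. Each question asks whether the utility of an outcome exceeds a *split point* $s$.

Their main theoretical result makes the search over $s$ finite. It applies when the conditional mean utilities are affine in the utility being asked about, and it has three parts:

- A best split point lies at the intersection of two strategies, each optimal for some value of that utility (their Proposition 1).
- Only $2N-1$ intersections need be considered when there are $N$ such strategies.
- $N$ is at most the number of nodes of the decision tree (their Proposition 2).

Their proof of the first part is an improvement argument. It takes a split point, finds the best strategy after each answer, and moves the split to the intersection of these strategies. It then compares the two questions by cutting the range into three intervals, and finally reoptimizes the strategies.

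In this paper we avoid the improvement argument. A question and its two recommendations form a single maximization problem. If we maximize over the split point first, the solution can be read off: the split goes where the two recommendations cross. For the second part we track a single integer, which gives the better bound $N$. The third part keeps the induction of CKP, with a corrected justification at decision nodes. The pointwise inequality that we use is not new, and we discuss its sources under "Related work."

## Decision models and utilities

A decision problem is a finite tree of decision nodes and chance nodes, with an outcome at each leaf. A *strategy* $\pi$ selects a child at every decision node. It leads to outcome $o'$ with probability $P(o'\mid\pi)$, which does not depend on the user's utilities. The utilities $U_{o'}$ are random variables with finite means.

Fix the outcome $o$ that we ask about, and write $X=U_o$. Both $X$ and the split points range over an interval $I$ of positive length, usually $[0,1]$. We assume throughout that, for every outcome $o'$,

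$$E[U_{o'}\mid X]=g_{o'}(X)\quad\text{for some affine function } g_{o'}. \tag{A}$$

Independent utilities satisfy (A), with $g_o(x)=x$ and the other functions constant. The distribution of $X$ need not have a density.

The expected utility of $\pi$ given $X=x$ is the line $f_\pi(x)=\sum_{o'}P(o'\mid\pi)g_{o'}(x)$. The *value function* $V=\max_\pi f_\pi$ is convex and piecewise linear on $I$. Its *segments* are the maximal intervals of positive length on which it is affine. Let $f_1,\ldots,f_N$ be their lines, from left to right. These lines have strictly increasing slopes, and $V=\max_i f_i$ on $I$.

For $i<j$, the increasing function $f_j-f_i$ is nonpositive on segment $i$ and nonnegative on segment $j$. It therefore has a unique zero $s_{ij}\in I$, which we call an *intersection point*. Each $f_i$ belongs to a strategy that is optimal somewhere, or *viable* in the terminology of CKP. Our intersection points are thus among theirs.

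## Choosing the split point

The answer to a question reveals whether $X\le s$ or $X>s$. After an answer $B$ of positive probability, strategy $\pi$ has expected utility $E[f_\pi(X)\mid B]=f_\pi(E[X\mid B])$, so one of $f_1,\ldots,f_N$ is optimal. Recommending $f_i$ after the low answer and $f_j$ after the high answer is worth

$$W(i,j,s)=E\big[f_i(X)\mathbf 1_{X\le s}+f_j(X)\mathbf 1_{X>s}\big].$$

The two recommendations can be chosen separately, so the *posterior expected utility* of the question is

$$\mathrm{PEU}(s)=\max_{i,j}W(i,j,s).$$

Its myopic *value of information* is $\mathrm{PEU}(s)-V(E[X])$. This is nonnegative, since we may take $i=j$. A split point is *optimal* if it maximizes this value. When $N=1$, every split point has value zero and is optimal, so we assume $N\ge2$.

### Locating the optimum

Let

$$M=\max_{i<j}E\big[\max\{f_i(X),f_j(X)\}\big],$$

and call a pair $i<j$ attaining $M$ a *best pair*.

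**Proposition 1:** *Under (A), the intersection point of any best pair is an optimal split point, and its posterior expected utility is $M$.*

**Proof:** For all $a,b,s$, the integrand of $W(a,b,s)$ is either $f_a(X)$ or $f_b(X)$. Hence

$$W(a,b,s)\;\le\;E\big[\max\{f_a(X),f_b(X)\}\big]\;\le\;M. \tag{1}$$

Both inequalities are equalities when $(a,b)$ is a best pair and $s=s_{ab}$, because $f_a\ge f_b$ to the left of $s_{ab}$ and $f_b\ge f_a$ to the right. ∎

### The number of candidates

There are $\binom N2$ pairs, but few of them are needed as recommendations. Let $k(x)$ be the least index with $f_{k(x)}(x)=V(x)$. This is a nondecreasing function of $x$. Optimal recommendations after the two answers are given by

$$i(s)=k\big(E[X\mid X\le s]\big),\qquad j(s)=k\big(E[X\mid X>s]\big).$$

We set $i(s)=1$ if the low answer has probability zero, and $j(s)=N$ if the high answer does. A *candidate* is a point $s_{ij}$ such that $i<j$ and $(i,j)=(i(s),j(s))$ for some $s$.

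**Proposition 2:** *Under (A), the pair $(i(s),j(s))$ takes at most $N$ values, so there are at most $N$ candidates. If some split point has positive value of information, then some candidate $s_{ij}$ is optimal, and $f_i,f_j$ are optimal recommendations after its two answers.*

**Proof:** Raising $s$ adds larger values to the event $X\le s$ and removes the smallest values from the event $X>s$. Both conditional means are therefore nondecreasing in $s$, and so are $i(s)$ and $j(s)$. It follows that the sum $i(s)+j(s)$ determines the pair. The two means lie on opposite sides of $E[X]$, so with $m=k(E[X])$ we have

$$1\le i(s)\le m\le j(s)\le N.$$

The sum is thus one of the $N$ integers $m+1,\ldots,m+N$.

Now let $s$ be optimal, with pair $(i,j)$. If $i=j$, the recommendation ignores the answer and the value of information is zero. Otherwise $W(i,j,s)=M$, and (1) shows that $(i,j)$ is a best pair. Hence $W(i,j,s_{ij})=M=\mathrm{PEU}(s_{ij})$, which proves both remaining claims. ∎

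The bound on the number of pairs can be attained. If $X$ is uniform on $I=[0,1]$, the two means are $s/2$ and $(1+s)/2$. Suppose that no breakpoint of $V$ equals $1/2$ and no two differ by $1/2$. Then the $N-1$ breakpoints are passed at different values of $s$, and exactly $N$ pairs occur.

We can also ask whether *every* optimal split point is a candidate. This holds if the best value of information is positive and every nonempty open subinterval of $I$ has positive probability. Indeed, an optimal $s$ and its pair $i<j$ give equality in (1). The two integrands differ by $|f_i(X)-f_j(X)|>0$ whenever $X$ lies strictly between $s$ and $s_{ij}$, so $s=s_{ij}$.

### The number of segments

It remains to compare $N$ with the size of the tree.

**Proposition 3:** *Under (A), $N$ is at most the number of leaves of the decision tree.*

**Proof:** We use induction on the tree. A leaf has an affine value function, with one segment. Suppose that the value functions at the children of the root have $n_1,\ldots,n_r$ segments.

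At a chance node, $V$ is a weighted sum of these functions. Each of its breakpoints is a breakpoint of a child, so it has at most $1+\sum_c(n_c-1)\le\sum_c n_c$ segments.

At a decision node, $V$ is the maximum of the children's $\sum_c n_c$ lines. The set on which a given line is maximal is an interval, so each line supplies at most one segment. ∎

CKP justify both cases by the inheritance of breakpoints. Decision nodes need the separate argument above, since $\max\{x,1/2\}$ has a breakpoint that neither of its arguments has.

CKP also state their bound for viable strategies, although their proof counts segments, as we do. Segments are the correct reading because of ties. Consider a chance node followed by $n$ decisions, each between $o$ and an outcome of utility $1/2$. The tree has $3n+1$ nodes, yet all $2^n$ strategies are optimal at $x=1/2$. Keeping one strategy for each segment loses no expected utility.

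Together, the three propositions give the full result. Under (A), either every question about $o$ has value zero, or an optimal split point is among at most $N$ candidates, where $N$ is at most the number of leaves.

### Dependent utilities

The proofs use only (A), so they also cover jointly Gaussian utilities with arbitrary covariance, taking $I=\mathbb R$. Conditioning on an event about $X$ alone, such as $X\in[0,1]$, preserves (A).

The assumption can fail for a mixture of Gaussians, or after other correlated utilities have been truncated. CKP handle these cases by fitting a Gaussian. Our propositions, like theirs, then apply to the fitted distribution.

## Related work

The problem, the theorem, the monotone sweep over split points and the induction on the tree are due to CKP. Their count allows each of the two recommendations to run through all $N$ strategies. Our improvement comes from noticing that the prior mean separates the two ranges. We have not seen this sharper count stated elsewhere.

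The closest precedent for Proposition 1 is the work of Viappiani and Boutilier (2010; 2020) on *choice queries*, in which the user selects her favorite item from a set. They prove that, with error-free answers, a set maximizing the expected utility of her selection is an optimal query. A best pair is such a set for the conditional expected utilities, and the idea behind (1) is theirs in the elicitation setting. Their analysis uses an operator that replaces a query by its posterior recommendations. Writing PEU as a joint maximum lets us omit that operator. For Proposition 1 alone, this is our only saving over an adaptation of their argument, and we claim no new principle.

The same principle underlies the nearest-neighbor condition in quantization (Lloyd 1982). Lyu, Suen, and Zhang (2024) use an improvement argument to place optimal cutoffs at intersections of tangent lines, for smooth, strictly convex value functions and densities of full support. Braziunas and Boutilier (2005) obtain query points as intersections in generalized additive models whose priors are mixtures of uniforms. The count in Proposition 3 has a dual form for polygons built from convex hulls of unions and Minkowski sums; see Hrubeš and Yehudayoff (2021). None of these results is used in our proofs.

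## Conclusion and extensions

When conditional mean utilities are affine, choosing a split point amounts to choosing two strategies. This view locates the optimum with one inequality, and a count of recommendation pairs leaves no more candidates than the tree has leaves.

Inequality (1) remains valid when $X\le s$ is replaced by any event determined by $X$. Under (A), the best threshold question is therefore optimal among all yes/no questions about that utility. The argument does not address noisy answers or the planning of several questions ahead.
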